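# What ε Says About Training Data Reconstruction in DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayes, Mahloujifar and Balle bounded the success of reconstruction attacks on DP-SGD in terms of its hyperparameters, and observed that configurations with the same $(\epsilon,\delta)$ can have very different bounds. We determine exactly what $(\epsilon,\delta)$ implies. For Poisson-sampled DP-SGD with all noisy gradients released, and for every prior success probability $\kappa$, we give closed forms for the maximum and the infimum of their bound over all configurations calibrated to $(\epsilon,\delta)$. When $\kappa$ exceeds an explicit threshold, about $10^{-9}$ at $(10,10^{-5})$, the worst case is full-batch training. At that budget, a secret with 10,000 equally likely values is therefore recovered with probability at most about 4.3%, whatever the hyperparameters. The definition of differential privacy allows more than 99.99%.

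These results follow from a structural theorem: the optimal ROC curve between a Gaussian and any mixture of its translates has slope at most one in probit coordinates. As a consequence, whenever a privacy analysis reduces to such a pair, a single $(\epsilon,\delta)$ guarantee implies the entire trade-off curve of the Gaussian mechanism with the same guarantee, up to an additive $\delta$.

## 1 Introduction

Models trained with DP-SGD (Abadi et al., 2016) are usually released with two numbers, $\epsilon$ and $\delta$. Values such as $\epsilon=8$ are common, and the definition of differential privacy (DP) then promises little. It permits an adversary who could guess a training point with probability 1% to recover it almost surely.

Hayes et al. (2023) showed that DP-SGD does much better. They bounded the success of every reconstruction attack using the sampling rate, noise multiplier and number of steps, and gave an attack that comes close to the bound. They also varied the hyperparameters at a fixed $(4,10^{-5})$-DP guarantee. With ten candidates for the target, their bound moved from about 0.20 at sampling rate 0.01 to about 0.35 at sampling rate 0.99. They concluded that $\epsilon$ may be a poor proxy for reconstruction risk. Later work has recommended calibrating or reporting whole trade-off curves instead (Kaissis et al., 2024; Kulynych et al., 2024; Gomez et al., 2025).

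In that experiment, the bound implied by the definition of DP is 0.98. Three questions remain. 1) How large can the risk be at a given $(\epsilon,\delta)$, over *all* choices of hyperparameters? 2) Is the apparent ordering by sampling rate a theorem? 3) Does the answer extend to other ways of sampling and adding Gaussian noise?

We answer them as follows.

- **The exact range.** For Poisson-sampled DP-SGD we find the maximum and infimum of the reconstruction bound at each $(\epsilon,\delta)$ and each prior probability $\kappa$ (Theorem 5). For a suitable prior and error function, an attack approaches the maximum (Proposition 8).
- **The role of the batch size.** Full-batch training has the largest bound when $\kappa$ is above an explicit threshold, and the smallest when $\kappa$ is small enough. Two sampling rates below one need not be ordered (Proposition 9).
- **One number certifies a curve.** For every analysis that compares a Gaussian with a mixture of its translates, possibly with side information about the mixture, $(\epsilon,\delta)$ implies the corresponding Gaussian trade-off curve up to $\delta$ (Theorems 4 and 6). This gives a Gaussian composition rule for reported budgets (Corollary 10). It also gives the ordering of the add and remove directions conjectured by Lebeda et al. (2025).

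The proofs rest on a simple observation. The privacy loss of such a pair is a convex function of the noise, so Ehrhard's inequality reduces any number of training steps to one dimension. No limit is taken in the number of steps or the sampling rate.

## 2 Reconstruction at a Fixed Privacy Budget

**Blow-up functions and privacy profiles.** For distributions $\mu,\nu$, $\kappa\in[0,1]$ and $t\in\mathbb R$, define

$$
\mathcal B(\kappa)=\sup\{\mu(E):\nu(E)\le\kappa\},\qquad
H(t)=\sup_E\{\mu(E)-e^t\nu(E)\}.
$$

The *blow-up function* $\mathcal B$ is the optimal ROC curve, and $H(t)=\sup_\kappa\{\mathcal B(\kappa)-e^t\kappa\}$. Write $H^{\rm rev}$ for $H$ with $\mu$ and $\nu$ exchanged. Taking complements gives

$$
H^{\rm rev}(t)=1-e^t+e^tH(-t). \tag{1}
$$

A mechanism is $(\epsilon,\delta)$-DP when $H(\epsilon)$ and $H^{\rm rev}(\epsilon)$ are at most $\delta$ for its output distributions on any two neighbouring datasets. Throughout, $\epsilon\ge0$ and $0<\delta<1$.

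**The Gaussian mechanism.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\mu=\mathcal N(m,1)$ and $\nu=\mathcal N(0,1)$ with $m>0$, the two functions are (Balle and Wang, 2018; Dong et al., 2022)

$$
G_m(\kappa)=\Phi\big(\Phi^{-1}(\kappa)+m\big),\qquad
H_m(t)=\Phi\Big(-\frac tm+\frac m2\Big)-e^t\,\Phi\Big(-\frac tm-\frac m2\Big).
$$

We use three elementary facts.

- $H_m^{\rm rev}=H_m$.
- $\partial_mH_m(t)=\varphi(t/m-m/2)$, and $H_m(t)$ increases from $(1-e^t)_+$ to $1$ as $m$ goes from $0$ to $\infty$.
- The line $\kappa\mapsto e^t\kappa+H_m(t)$ is tangent to the concave curve $G_m$ at $\kappa=\Phi(-t/m-m/2)$.

Each budget thus determines a unique $m=m(\epsilon,\delta)>0$ and a point of tangency $\kappa_0$:

$$
H_m(\epsilon)=\delta,\qquad \kappa_0=\Phi\Big(-\frac\epsilon m-\frac m2\Big),\qquad G_m(\kappa_0)=e^\epsilon\kappa_0+\delta. \tag{2}
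$$

**Reconstruction robustness.** The adversary knows the training set $D_-$ apart from one target, which is drawn from a prior $\pi$. For an error function $\rho$ and a tolerance $\eta$, the prior probability of success is $\kappa=\sup_{z_0}\mathbb P_{Z\sim\pi}[\rho(Z,z_0)\le\eta]$.

**Definition 1** (Balle et al., 2022). A mechanism $M$ is $(\eta,\gamma)$-ReRo with respect to $\pi$ and $\rho$ if every attack $R$ satisfies $\mathbb P[\rho(Z,R(M(D_-\cup\{Z\})))\le\eta]\le\gamma$ for every $D_-$.

**Theorem 2** (Hayes et al., 2023). *Suppose that for all $D_-$ and $z$, the blow-up function of $M(D_-\cup\{z\})$ against $M(D_-)$ is at most a concave nondecreasing function $F$. Then $M$ is $(\eta,F(\kappa))$-ReRo for every prior, error function and tolerance.*

We say that $(\mu,\nu)$ *dominates* $M$ if its blow-up function can serve as $F$. For analyses that zero out a record instead of removing it, $M(D_-)$ means the run in which the target is zeroed out.

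**DP-SGD.** At step $i\le T$, DP-SGD includes each record independently with probability $q_i\in(0,1]$. It clips the gradients to norm $C$ and releases their sum plus $\mathcal N(0,\sigma_i^2C^2I)$ noise. A *configuration* is a schedule $(q_i,\sigma_i)_{i\le T}$ fixed before training. The mechanism is dominated by

$$
\nu=\mathcal N(0,I_T),\qquad \mu=\bigotimes_{i=1}^T\big[(1-q_i)\,\mathcal N(0,1)+q_i\,\mathcal N(1/\sigma_i,1)\big] \tag{3}
$$

(Zhu et al., 2022; Hayes et al., 2023). The reconstruction bound of Hayes et al. is $\mathcal B(\kappa)$ for this pair.

**The gap.** Without the hyperparameters, the available bound is the one valid for every $(\epsilon,\delta)$-DP mechanism (Kairouz et al., 2015):

$$
\min\big\{e^\epsilon\kappa+\delta,\ 1-e^{-\epsilon}(1-\kappa-\delta),\ 1\big\}. \tag{4}
$$

Our goal is to replace (4) by the exact worst case for DP-SGD.

## 3 Bounding Reconstruction from $(\epsilon,\delta)$ Alone

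### 3.1 Mechanisms and threat models

**Definition 3.** Let $W$ be a random vector in $\mathbb R^T$, let $Y$ be a random variable jointly distributed with it, and let $\xi\sim\mathcal N(0,I_T)$ be independent of both. The associated *Gaussian mixture pair* is

$$
\mu=\mathrm{Law}(Y,\,W+\xi),\qquad \nu=\mathrm{Law}(Y,\,\xi).
$$

It is *plain* if $Y$ is constant. It is *certified* at $(\epsilon,\delta)$ if $H(\epsilon)\le\delta$, and *calibrated* if $H(\epsilon)=\delta$.

Here $W$ is the target's contribution, and $Y$ is what the adversary learns about the sampling. The pair (3) is plain. The coordinates of $W$ may be dependent, so plain pairs also include those used for:

- balls-and-bins batching, or random allocation (Chua et al., 2025; Feldman and Shenfeld, 2025);
- correlated noise with such batching (Choquette-Choo et al., 2025);
- groups of records (Ganesh, 2024).

A non-constant $Y$ covers adversaries who see some or all of the target's participation pattern.

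A linear loss realizes (3) exactly. Hence any valid $(\epsilon,\delta)$ guarantee for the released gradients that is computed from the configuration alone certifies (3). This includes loose guarantees, such as those from Rényi accountants. It also includes guarantees for replacing a record, since the replacement may have zero gradient.

### 3.2 The worst case over hyperparameters

**The separation function.** For $0<\kappa<1$, put

$$
s(\kappa)=\Phi^{-1}(\mathcal B(\kappa))-\Phi^{-1}(\kappa).
$$

This is the parameter of the Gaussian mechanism that has the same reconstruction bound at $\kappa$.

**Theorem 4.** *For every plain Gaussian mixture pair, $s$ is either constant or strictly decreasing on $(0,1)$.*

Once $\mathcal B$ lies below a Gaussian curve, it stays below it at all larger $\kappa$. In particular, calibrating DP-SGD against a hard-to-guess secret gives a Gaussian bound for every easier secret.

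**The exact range at a fixed budget.** With $m$ and $\kappa_0$ as in (2), define

$$
\Gamma_{\epsilon,\delta}(\kappa)=
\begin{cases}
e^\epsilon\kappa+\delta,&\kappa\le\kappa_0,\\[2pt]
\Phi\big(\Phi^{-1}(\kappa)+m\big),&\kappa\ge\kappa_0.
\end{cases}
$$

**Theorem 5.** *Let $0<\kappa<1$.*

*(a) Every plain pair certified at $(\epsilon,\delta)$ satisfies $\mathcal B(\kappa)\le\Gamma_{\epsilon,\delta}(\kappa)$. Any mechanism it dominates is $(\eta,\Gamma_{\epsilon,\delta}(\kappa))$-ReRo.*

*(b) Every plain pair calibrated at $(\epsilon,\delta)$ satisfies $\mathcal B(\kappa)\ge\min\{G_m(\kappa),\ \delta+(1-\delta)\kappa\}$.*

*(c) Over DP-SGD configurations calibrated at $(\epsilon,\delta)$, the bound in (a) is the maximum of $\mathcal B(\kappa)$, and the bound in (b) is its infimum.*

*(d) If $\kappa>\kappa_0$, a calibrated configuration with constant sampling rate $q$ attains the maximum if and only if $q=1$.*

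**Adversaries who observe the sampling.** The upper bound survives arbitrary side information, apart from a correction when $\kappa>1-G_m(\kappa_0)$.

**Theorem 6.** *Let a Gaussian mixture pair, not necessarily plain, be certified at $(\epsilon,\delta)$.*

*(a) $H(t)\le H_m(t)$ and $H^{\rm rev}(t)\le H_m(t)$ whenever $|t|\le\epsilon$.*

*(b) $\mathcal B\le G_m$ on $[\kappa_0,\,1-G_m(\kappa_0)]$, and $\mathcal B\le G_m+\delta$ on $[0,1]$. The same holds with $\mu$ and $\nu$ exchanged.*

*Moreover, every Gaussian mixture pair satisfies*

*(c) $H^{\rm rev}(t)\le H(t)$ for all $t\ge0$.*

Part (b) says that a dominated mechanism satisfies $m$-Gaussian DP up to an additive $\delta$. For composed Poisson-subsampled Gaussians, part (c) was conjectured by Lebeda et al. (2025). It shows that the one-sided condition in Definition 3 is exactly what an accountant must check for add/remove DP.

**Remark.** The assumption of Gaussian noise cannot be dropped. The Laplace mechanism with $\epsilon=8$ has $\mathcal B(10^{-4})=e^8\cdot10^{-4}\approx0.30$, whereas $\Gamma_{8,10^{-5}}(10^{-4})\approx0.020$.

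All proofs are in Appendix B.

### 3.3 Upper bound from one Rényi divergence

**Corollary 7.** *Let $\alpha>1$, and let a plain pair satisfy $\mathbb E_\nu[(d\mu/d\nu)^\alpha]\le e^{(\alpha-1)r}$. Put*

$$
m_\alpha=\sqrt{\frac{2r}{\alpha}+\frac{2\log2}{\alpha(\alpha-1)}}.
$$

*Then $\mathcal B(\kappa)\le G_{m_\alpha}(\kappa)$ for all $\kappa\ge\Phi(-\alpha m_\alpha)$.*

For constant $(q,\sigma)$ and integer $\alpha$, the binomial theorem gives

$$
r=\frac{T}{\alpha-1}\log\sum_{k=0}^{\alpha}\binom\alpha k(1-q)^{\alpha-k}q^k\,e^{k(k-1)/(2\sigma^2)}.
$$

This yields a closed-form upper bound on the quantity that Hayes et al. estimate by sampling. For full-batch training it converges to the exact curve as $\alpha\to\infty$, which the generic conversion $(\kappa e^r)^{(\alpha-1)/\alpha}$ of Balle et al. (2022) does not.

### 3.4 Lower bound via a matching attack

Theorem 5(c) concerns the reconstruction *bound*. The same value is the supremum of actual attack success, once priors and error functions may vary.

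**Proposition 8.** *Fix $(\epsilon,\delta)$ and $0<\kappa<1$. Let the data domain be the unit sphere in $\mathbb R^d$, with the uniform prior and Euclidean error. Choose $\eta$ so that the prior success probability is $\kappa$. There are a calibrated DP-SGD configuration, a linear loss and an attack whose success probability tends to $\Gamma_{\epsilon,\delta}(\kappa)$ as $d\to\infty$.*

The attack returns the normalized noisy gradient. For exact reconstruction under a finite uniform prior, we claim only the upper bound.

## 4 Evaluation and Consequences

### 4.1 Size of the improvement

Table 1 evaluates the closed forms. At $\epsilon=4$ and $\kappa=0.1$, no configuration exceeds about 0.36. The largest value reported by Hayes et al. in that setting, about 0.35, was therefore already near the worst case over all schedules.

*Table 1: Rounded values at $\delta=10^{-5}$. The last three columns show the generic bound (4), followed by $\Gamma_{\epsilon,\delta}(\kappa)$ in bold.*

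| $\epsilon$ | $m$ | $\kappa_0$ | $\kappa=10^{-1}$ | $\kappa=10^{-2}$ | $\kappa=10^{-4}$ |
|---|---|---|---|---|---|
| 1 | 0.27 | $6\cdot10^{-5}$ | 0.27 / **0.16** | 0.027 / **0.020** | 0.00028 / **0.00028** |
| 4 | 0.92 | $8\cdot10^{-7}$ | 0.98 / **0.36** | 0.55 / **0.081** | 0.0055 / **0.0026** |
| 8 | 1.67 | $9\cdot10^{-9}$ | 1.00 / **0.65** | 1.00 / **0.25** | 0.30 / **0.020** |
| 10 | 2.00 | $1\cdot10^{-9}$ | 1.00 / **0.76** | 1.00 / **0.37** | 1.00 / **0.043** |

The same reasoning applies to membership inference. By Theorem 6(a) at $t=0$, the true positive rate exceeds the false positive rate by at most $2\Phi(m/2)-1$. At $(8,10^{-5})$ this is about 0.60, against 0.999 from the definition of DP.

### 4.2 Effect of the sampling rate

Theorem 5(d) proves that, for $\kappa>\kappa_0$, mini-batches give a smaller bound than full batches at the same budget. Theorem 5(b) shows that the comparison reverses for very small priors. If $G_m(\kappa)\le\delta$, full-batch training has the smallest bound of all calibrated configurations.

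The experiments of Hayes et al. suggest that the bound also increases steadily with $q$. This fails in general, at least for large $\epsilon$.

**Proposition 9.** *Let $T=2$, $\delta=10^{-5}$ and $\kappa=e^{-3\epsilon/4}$, so that $\kappa>\kappa_0$. Calibrate a constant noise multiplier at $(\epsilon,\delta)$. As $\epsilon\to\infty$, $\mathcal B(\kappa)$ tends to $1.999\cdot10^{-3}$ for $q=10^{-3}$, and to $10^{-4}$ for $q=10^{-2}$.*

### 4.3 Composition and auditing

**Corollary 10.** *Run $k$ mechanisms in sequence on the same data, with budgets $(\epsilon_i,\delta_i)$ fixed in advance. Suppose that for each value of the earlier outputs, mechanism $i$ is dominated by some Gaussian mixture pair certified at $(\epsilon_i,\delta_i)$. Put*

$$
\bar m^2=\sum_i m(\epsilon_i,\delta_i)^2,\qquad \bar\delta=\sum_i\delta_i.
$$

*Then the joint output has blow-up function at most $G_{\bar m}+\bar\delta$ in both directions. In particular, it is $(\eta,\,G_{\bar m}(\kappa)+\bar\delta)$-ReRo.*

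The hyperparameters of each run may be unknown, and may depend on earlier models. Full-batch runs show that the bound on the blow-up function is optimal up to $\bar\delta$. For example, four DP-SGD runs at $(8,10^{-5})$ have a joint $\epsilon$ of at most about 19 at $\delta=5\cdot10^{-5}$. Optimal composition for general DP mechanisms gives about 32.

**Auditing.** Audits often fit a Gaussian curve to an attack's error rates and extrapolate it to small $\delta$ (Nasr et al., 2023). Suppose an attack has false positive rate $a$ and true positive rate $b>\delta$. If the mechanism is dominated by a Gaussian mixture pair certified at $(\epsilon,\delta)$, Theorem 6(b) gives

$$
m(\epsilon,\delta)\ \ge\ \Phi^{-1}(b-\delta)-\Phi^{-1}(a).
$$

With this correction, the extrapolated value is a valid lower bound on the certified $\epsilon$, even when the true curve is far from Gaussian. It need not be a lower bound on the $\epsilon$ of the particular loss being audited.

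## 5 Conclusion

An $(\epsilon,\delta)$ guarantee does not determine the reconstruction bound of DP-SGD, but it determines its range, and we have found both endpoints. For $\kappa\ge\kappa_0$, the worst case is the Gaussian mechanism with the same budget. Reported guarantees can therefore be read through the Gaussian curve without knowing the hyperparameters.

The results concern guarantees that certify a Gaussian mixture pair. They do not cover non-Gaussian noise, amplification by shuffling, or general analyses of the final model alone. For guarantees stated under replacement, the reconstruction bound holds, but we do not claim it is sharp. We compare configurations at equal privacy budgets and make no claim about their accuracy.

## Appendix A: Discussion of Related Work

**DP and reconstruction.** Kaissis et al. (2023) and Kulynych et al. (2025) develop reconstruction bounds from trade-off curves. Bourne and Allison (2026) and Cairney-Leeming et al. (2026) study reconstruction error for high-dimensional data. Our results supply a trade-off curve when only one privacy statement is known.

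**Gaussian descriptions of DP-SGD.** Dong et al. (2022) and Bu et al. (2020) prove central limit theorems for the curve of DP-SGD. Räisä et al. (2024) study the effect of batch size on the required noise, and Dong and Özgür (2026) compare sampling schemes. Liu et al. (2022) study the map $\epsilon\mapsto m(\epsilon,H(\epsilon))$ for general mechanisms. Theorem 6(a) says that this map is nondecreasing for Gaussian mixture pairs.

The closest privacy work is Gomez et al. (2025), who fit a conservative Gaussian curve numerically from the hyperparameters and find that it is often accurate. Mironov et al. (2019) order the add and remove directions for Rényi divergences of the subsampled Gaussian. We know of no earlier result that bounds the curves of all configurations by the Gaussian curve with the same $(\epsilon,\delta)$.

**Origins of the tools.** The analytic ingredients are classical.

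- Lemma 11 is a known consequence of Ehrhard's inequality. Gozlan et al. (2017) use it to study log-convex densities.
- Lemma 12 is a one-dimensional form of Caffarelli's (2000) contraction theorem.
- Chen (2023) proves a related convexity property for moment generating functions of convex functions of a Gaussian vector.
- In option pricing, $H$ is a call price and $m$ is its implied volatility. The one-step case corresponds to the displaced lognormal skew of Lee and Wang (2012). The averaging step in Theorem 6 adapts the idea behind the volatility smile theorem of Renault and Touzi (1996).

Our contribution is to combine these tools into statements about privacy curves, and to prove the resulting bounds sharp.

## Appendix B: Proofs

Throughout, $X$ is a standard normal variable and $\gamma_T$ is the standard Gaussian measure on $\mathbb R^T$. We use the following result.

**Ehrhard's inequality** (Ehrhard, 1983). *For convex sets $A,A'\subseteq\mathbb R^T$ of positive measure and $0<\lambda<1$,*

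$$
\Phi^{-1}\big(\gamma_T(\lambda A+(1-\lambda)A')\big)\ge\lambda\,\Phi^{-1}(\gamma_T(A))+(1-\lambda)\,\Phi^{-1}(\gamma_T(A')).
$$

### B.1 Proof of Theorem 4

**Lemma 11.** *If $f:\mathbb R^T\to\mathbb R$ is convex, there is a convex nondecreasing $h:\mathbb R\to\mathbb R$ such that $h(X)$ has the law of $f$ under $\gamma_T$.*

*Proof.* Let $h(x)=\inf\{t:\gamma_T(f\le t)\ge\Phi(x)\}$. This is the quantile function of $f$ evaluated at $\Phi(x)$. It is therefore finite and nondecreasing, and $h(X)$ has the required law.

The set $A_x=\{f\le h(x)\}$ is convex and has measure at least $\Phi(x)$. By convexity of $f$,

$$
\lambda A_x+(1-\lambda)A_y\subseteq\{f\le\lambda h(x)+(1-\lambda)h(y)\}.
$$

Ehrhard's inequality shows that the right side has measure at least $\Phi(\lambda x+(1-\lambda)y)$. Hence $h(\lambda x+(1-\lambda)y)\le\lambda h(x)+(1-\lambda)h(y)$. ∎

**Lemma 12.** *Let $h:\mathbb R\to\mathbb R$ be convex, and suppose $p=e^h\varphi$ is a probability density. Define $\tau$ by $\Phi(\tau(x))=\int_{-\infty}^xp$. Then either $\tau'<1$ everywhere, or $x-\tau(x)$ is constant.*

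*Proof.* Since $p$ is positive and continuous, $\tau$ is differentiable, with $\tau'(x)=p(x)/\varphi(\tau(x))$. Fix $x$ and write $\tau=\tau(x)$. Let $a$ be a subgradient of $h$ at $x$, and put $u=x-a$ and $c=p(x)/\varphi(u)$. For every $y$,

$$
p(y)\ge e^{h(x)+a(y-x)}\varphi(y)=c\,\varphi(y-a). \tag{5}
$$

Integrating on each side of $x$ gives $\Phi(\tau)\ge c\,\Phi(u)$ and $\Phi(-\tau)\ge c\,\Phi(-u)$.

The ratio $\varphi/\Phi$ is strictly decreasing, because $\Phi$ is strictly log-concave. If $u\ge\tau$, the first inequality gives

$$
p(x)=c\,\varphi(u)\le\Phi(\tau)\frac{\varphi(u)}{\Phi(u)}\le\varphi(\tau).
$$

If $u\le\tau$, the second gives

$$
p(x)=c\,\varphi(-u)\le\Phi(-\tau)\frac{\varphi(-u)}{\Phi(-u)}\le\varphi(-\tau).
$$

In both cases $\tau'(x)\le1$.

Equality at some $x$ forces $u=\tau$, and then $c=1$. Both sides of (5) are then continuous probability densities, so they coincide. Thus $\tau(y)=y-a$ for all $y$. ∎

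*Proof of Theorem 4.* The likelihood ratio of a plain pair is

$$
L(x)=\frac{d\mu}{d\nu}(x)=\mathbb E\exp\big(\langle W,x\rangle-\|W\|^2/2\big).
$$

It satisfies $0<L(x)\le e^{\|x\|^2/2}$, and $\log L$ is convex by Hölder's inequality. Apply Lemma 11 to $\log L$ to obtain $h$. Since $\mathbb E_\nu L=1$, the function $e^h\varphi$ is a probability density. Let $\tau$ be as in Lemma 12.

The measure $\nu$ has no atoms. By the Neyman–Pearson lemma, $\mathcal B(\kappa)$ is therefore the integral of the quantile function of $L$ over $[1-\kappa,1]$. That is,

$$
\mathcal B(\Phi(-x))=\int_x^\infty e^{h}\varphi=\Phi(-\tau(x)). \tag{6}
$$

So $s(\Phi(-x))=x-\tau(x)$. By Lemma 12 this is constant or strictly increasing in $x$, while $\Phi(-x)$ is strictly decreasing. ∎

Formula (6) also shows that $\mathcal B$ is continuous and concave, with $\mathcal B(0)=0$ and $\mathcal B(1)=1$.

### B.2 Proof of Theorem 5

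**(a)** Certification gives $\mathcal B(\kappa)\le e^\epsilon\kappa+\delta$ for every $\kappa$. By (2), the right side equals $G_m(\kappa_0)$ at $\kappa_0$. Hence $s(\kappa_0)\le m$, and Theorem 4 gives $s(\kappa)\le m$ for $\kappa\ge\kappa_0$. The ReRo statement follows from Theorem 2.

**(b)** The continuous function $\mathcal B(\kappa)-e^\epsilon\kappa$ has maximum $\delta>0$ and is nonpositive at both endpoints. It therefore attains its maximum at some $\kappa'\in(0,1)$, where

$$
\mathcal B(\kappa')=e^\epsilon\kappa'+\delta\ge G_m(\kappa').
$$

For $\kappa\le\kappa'$, Theorem 4 gives $s(\kappa)\ge s(\kappa')\ge m$, so $\mathcal B(\kappa)\ge G_m(\kappa)$.

The function $\mathcal B(\kappa)-\delta-(1-\delta)\kappa$ is concave, nonnegative at $\kappa'$ and zero at $1$. It is therefore nonnegative for $\kappa\ge\kappa'$.

**(c)** A calibrated full-batch configuration has $\mathcal B=G_m$. This attains the bound in (a) for $\kappa\ge\kappa_0$, and the first term of the minimum in (b).

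For the other cases, take one step with rate $q\in(\delta,1]$ and put $a=1/\sigma$. Then

$$
\mathcal B(\kappa)=(1-q)\kappa+q\,G_a(\kappa),\qquad H(\epsilon)=q\,H_a(\epsilon_q),\qquad e^{\epsilon_q}=1+\frac{e^\epsilon-1}{q}. \tag{7}
$$

There is a unique $a=a(q)$ with $H_a(\epsilon_q)=\delta/q$, and it is continuous in $q$ because $\partial_aH_a>0$. This configuration is calibrated. Its curve touches the line $e^\epsilon\kappa+\delta$ at

$$
k(q)=\Phi\Big(-\frac{\epsilon_q}{a(q)}-\frac{a(q)}2\Big).
$$

We have $k(1)=\kappa_0$. Since $\delta/q\le H_{a(q)}(0)=2\Phi(a(q)/2)-1$, letting $q\downarrow\delta$ forces $a(q)\to\infty$, and so $k(q)\to0$.

By the intermediate value theorem, every $\kappa\in(0,\kappa_0]$ equals $k(q)$ for some $q$. That configuration attains the bound in (a). Finally, (7) gives $\mathcal B(\kappa)\to(1-\delta)\kappa+\delta$ as $q\downarrow\delta$, which is the second term in (b).

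**(d)** The case $q=1$ was treated in (c). If $q<1$, then $L\ge(1-q)^T$, so $1-\mathcal B(\kappa)\ge(1-q)^T(1-\kappa)$. No curve $G_a$ with $a>0$ satisfies this near $\kappa=1$, where its slope tends to zero. Also $s\not\equiv0$, since $H(\epsilon)>0$.

So $s$ is not constant. Theorem 4 then gives $s(\kappa)<s(\kappa_0)\le m$ for $\kappa>\kappa_0$. ∎

### B.3 Proof of Theorem 6

**(a)** Fix $t$ with $|t|\le\epsilon$, and first suppose the pair is plain. For $\kappa\ge\kappa_0$, Theorem 5(a) gives

$$
\mathcal B(\kappa)-e^t\kappa\le G_m(\kappa)-e^t\kappa\le H_m(t).
$$

For $\kappa\le\kappa_0$,

$$
\mathcal B(\kappa)-e^t\kappa\le\delta+(e^\epsilon-e^t)\kappa_0=G_m(\kappa_0)-e^t\kappa_0\le H_m(t).
$$

Thus $H(t)\le H_m(t)$.

Define $\psi:[0,1)\to[0,1)$ by $\psi(H_a(\epsilon))=H_a(t)$ for $a>0$, extended continuously to $0$. Every plain pair has $H(\epsilon)=\mathbb E_\nu(L-e^\epsilon)_+<1$. Applying the previous paragraph with $\delta\downarrow H(\epsilon)$ shows that every plain pair satisfies

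$$
H(t)\le\psi(H(\epsilon)). \tag{8}
$$

The derivative of $\psi$ is

$$
\psi'(H_a(\epsilon))=\frac{\varphi(t/a-a/2)}{\varphi(\epsilon/a-a/2)}=\exp\Big(\frac{\epsilon^2-t^2}{2a^2}-\frac{\epsilon-t}{2}\Big).
$$

It is positive, and it is nonincreasing in $a$ because $|t|\le\epsilon$. So $\psi$ is increasing and concave.

For a general pair, conditioning on $Y=y$ gives a plain pair with some profile $H^y$. The law of $Y$ is the same under $\mu$ and $\nu$, so $H=\mathbb E\,H^Y$. By (8) and Jensen's inequality,

$$
H(t)\le\mathbb E\,\psi(H^Y(\epsilon))\le\psi(H(\epsilon))\le\psi(\delta)=H_m(t).
$$

Applying this at $-t$ and using (1) gives $H^{\rm rev}(t)\le H_m^{\rm rev}(t)=H_m(t)$.

**(b)** By (a), $\mathcal B$ lies below the tangent line $e^t\kappa+H_m(t)$ of $G_m$ whenever $|t|\le\epsilon$. The points of tangency fill the interval from $\kappa_0$ to $\kappa_1=\Phi(\epsilon/m-m/2)=1-G_m(\kappa_0)$. This proves the first claim.

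The difference between a tangent line and $G_m$ is convex. For $t=\epsilon$ it equals $\delta$ at $0$ and vanishes at $\kappa_0$. For $t=-\epsilon$ it vanishes at $\kappa_1$, and by (1) it equals $e^{-\epsilon}\delta$ at $1$. Hence $\mathcal B\le G_m+\delta$ on both remaining intervals. The same argument applies to the exchanged pair.

**(c)** For $t\ge0$, the pair is certified at $(t,\delta)$ for every $\delta\in(H(t),1)$. Part (a) gives $H^{\rm rev}(t)\le\delta$. Let $\delta\downarrow H(t)$. ∎

### B.4 Proof of Corollary 7

Write $a=m_\alpha$ and $x_*=\alpha a$. By Theorem 4 it suffices to show that $s(\Phi(-x_*))<a$. Suppose not. With $g(x)=e^{ax-a^2/2}$, Theorem 4 and (6) give

$$
\int_x^\infty e^h\varphi\ \ge\ \int_x^\infty g\,\varphi\qquad\text{for all }x\ge x_*.
$$

Let $w(x)=g(x)^{\alpha-1}\mathbf 1[x\ge x_*]$. Its positive superlevel sets are right half-lines inside $[x_*,\infty)$. Integrating the last inequality over the levels gives

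$$
\mathbb E\big[w(X)e^{h(X)}\big]\ \ge\ J:=\mathbb E\big[g(X)^\alpha\mathbf 1[X\ge x_*]\big]=\tfrac12e^{\alpha(\alpha-1)a^2/2}=e^{(\alpha-1)r}.
$$

By hypothesis $\mathbb E\,e^{\alpha h(X)}\le J$, and the event $X<x_*$ contributes a positive amount to this expectation. Hölder's inequality therefore gives

$$
\mathbb E\big[w(X)e^{h(X)}\big]\le J^{(\alpha-1)/\alpha}\Big(\mathbb E\big[e^{\alpha h(X)}\mathbf 1[X\ge x_*]\big]\Big)^{1/\alpha}<J.
$$

This is a contradiction. ∎

### B.5 Proof of Proposition 8

Section B.2 provides a calibrated one-step configuration $(q,\sigma)$ with $\mathcal B(\kappa)=\Gamma_{\epsilon,\delta}(\kappa)$. Put $a=1/\sigma$, and take $D_-=\varnothing$, $C=1$ and the loss $\langle\theta,z\rangle$. After division by $\sigma$, the released gradient is

$$
V=abZ+\xi,\qquad b\sim\mathrm{Bernoulli}(q),\quad \xi\sim\mathcal N(0,I_d).
$$

A guess $\hat z$ on the sphere succeeds exactly when $\sqrt d\,\langle Z,\hat z\rangle\ge x_d$, for a threshold $x_d$ determined by $\kappa$. For fixed $\hat z$, the left side converges in law to $X$. Hence $x_d\to-\Phi^{-1}(\kappa)$.

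The attack returns $\hat z=V/\|V\|$, for which

$$
\sqrt d\,\langle Z,\hat z\rangle=\big(ab+\langle Z,\xi\rangle\big)\frac{\sqrt d}{\|V\|}.
$$

Here $\langle Z,\xi\rangle$ is standard normal and independent of $b$, and $\|V\|/\sqrt d\to1$ in probability. The success probability therefore tends to $(1-q)\kappa+qG_a(\kappa)$, which equals $\mathcal B(\kappa)$ by (7). ∎

### B.6 Proof of Proposition 9

By (2), $\kappa_0<e^{-\epsilon}\le\kappa$. Put $a=1/\sigma$ and $\ell=\log L$. Under $\mu$,

$$
\ell=\sum_{i=1}^2\log\Big(1-q+q\,e^{a^2(b_i-1/2)+a\xi_i}\Big),
$$

where the $b_i$ are independent $\mathrm{Bernoulli}(q)$ variables. With $K=b_1+b_2$, we have $2\ell/a^2\to K$ almost surely as $a\to\infty$.

The quantity $H(\epsilon)=\mathbb E_\mu(1-e^{\epsilon-\ell})_+$ is continuous in $a$. It tends to $0$ as $a\to0$, and to $\mathbb P(K\ge1)>\delta$ as $a\to\infty$. So a calibrated $a$ exists. Since $\mu$ mixes shifts of norm at most $a\sqrt2$, we have $\delta\le H_{a\sqrt2}(\epsilon)$. This forces $a\to\infty$ as $\epsilon\to\infty$.

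Any limit point $c\in[0,\infty]$ of $2\epsilon/a^2$ then satisfies

$$
\mathbb P(K>c)\le\delta\le\mathbb P(K\ge c).
$$

For $q=10^{-3}$ we have $\mathbb P(K=2)<\delta<\mathbb P(K\ge1)$, so $c=1$ and $\ell/\epsilon\to K$. For $q=10^{-2}$ we have $\delta<\mathbb P(K=2)$, so $c=2$ and $\ell/\epsilon\to K/2$.

Markov's inequality gives $\nu(\ell>3\epsilon/4)\le\kappa$. Splitting an arbitrary event according to whether $\ell>2\epsilon/3$ gives the upper bound in

$$
\mu(\ell>3\epsilon/4)\ \le\ \mathcal B(\kappa)\ \le\ e^{2\epsilon/3}\kappa+\mu(\ell>2\epsilon/3).
$$

Both sides tend to $\mathbb P(K\ge1)=1.999\cdot10^{-3}$ in the first case, and to $\mathbb P(K=2)=10^{-4}$ in the second. ∎

### B.7 Proof of Corollary 10

We follow the composition argument for Gaussian DP (Dong et al., 2022), carrying the additive error along. Let $P,Q$ be the output laws on two neighbouring datasets, in either order. By Theorem 6(b) and induction, it suffices to treat two stages satisfying

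$$
P_1(A)\le G_{m_1}(Q_1(A))+\delta_1,\qquad P_2(A\mid y)\le G_{m_2}(Q_2(A\mid y))+\delta_2
$$

for all events $A$ and all first outputs $y$.

For a joint event $E$ with sections $E_y$, put $u(y)=Q_2(E_y\mid y)$. Choose a nondecreasing $u^*:\mathbb R\to[0,1]$ such that $u^*(X)$ has the law of $u$ under $Q_1$. Then

$$
\begin{aligned}
P(E)&\le\delta_2+\int_0^1P_1\big(G_{m_2}(u)>v\big)\,dv\\
&\le\delta_1+\delta_2+\int_0^1G_{m_1}\Big(Q_1\big(G_{m_2}(u)>v\big)\Big)\,dv\\
&=\delta_1+\delta_2+\mathbb E\,G_{m_2}\big(u^*(X+m_1)\big).
\end{aligned}
$$

The last step holds because the superlevel sets of $G_{m_2}\circ u^*$ are right half-lines.

The final expectation is the $\mathcal N((m_1,m_2),I_2)$-measure of the set $\{(x_1,x_2):x_2>-\Phi^{-1}(u^*(x_1))\}$. The standard Gaussian measure of this set is $\mathbb E\,u^*(X)=Q(E)$. By the Neyman–Pearson lemma, the expectation is at most $G_{\bar m}(Q(E))$ with $\bar m^2=m_1^2+m_2^2$. The ReRo statement follows from Theorem 2. ∎
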